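# Generic Bounded Variation of Optimal Solutions for a Class of D.C. Programs and its Application to Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parametric program $\max\{\langle u,z\rangle-f(x,z)\mid g(x,z)\le0\}$, where $f$ and $g$ are locally differences of convex functions (d.c.), and the feasible sets are nonempty, locally bounded and satisfy an error bound. The distributional Hessian of the optimal value with respect to $(x,u)$ is shown to be a measure. Hence, along any given segment of parameters and for almost every $u$, the optimal value has one-sided derivatives at every point, and the global optimal solutions trace a path of finite length, jumps included. For linear programs with moving constraints $\langle a_i(t),z\rangle\le1$, $0\le t\le1$, whose feasible sets lie in the unit ball of $\mathbb R^m$ and whose rows have first and second derivatives of norm at most one, the mean length over all objective directions is at most $6m$. This bound does not depend on the number of constraints or on the conditioning of the bases. The order $m$ is optimal, whereas for normalized d.c. programs the optimal order is exponential in $m$.

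*Keywords:* Set-valued mapping, directional derivative, d.c. function, bounded variation, perturbed linear programming, optimal solution set

*2020 Mathematics Subject Classification:* 90C31, 49J53, 26B25, 26B30, 52A20, 90C05

## 1. Introduction

Derivatives of set-valued mappings were introduced by Tyurin (1965) and Banks and Jacobs (1970). In optimization they serve two purposes: to differentiate the optimal value of a parametric program, and to estimate the motion of its solutions. See Hogan (1973), Pecherskaya (1986), Minchenko and Volosevich (2000), and Xia, Wang and Zhang (2003).

We write $\delta^*(\cdot\mid C)$ for the support function of a compact set $C$ and $\rho_H$ for the Hausdorff distance. The closed Euclidean unit ball of $\mathbb R^m$ is $B$, its volume is $|B|$, and its boundary is $\mathbb S$.

**Definition 1.1.** A mapping $G$ with nonempty compact convex values is *directionally differentiable* at $x$ in the direction $v$ if

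$$\frac{\delta^*(u\mid G(x+\alpha v))-\delta^*(u\mid G(x))}{\alpha}\tag{1}$$

converges as $\alpha\downarrow0$, uniformly in $u\in B$, to a difference of two support functions.

Xia, Wang and Zhang (2003) studied this derivative for $G(x)=\{z\mid Az\le b(x)\}$, with a fixed matrix and nondegenerate vertices. They used it to estimate the Lipschitz constant of the solution set of a linear program. Such constants were also given by Li (1994), and Camacho, Cánovas, Gfrerer and Parra (2023) determined the sharp one.

Neither the derivative nor the Lipschitz estimate survives when the matrix moves. For a rotating square, the limit of (1) is discontinuous in $u$ and the optimal vertex jumps. See Istace, Derval, Miftari and Louveaux (2026) for a recent discussion of such jumps. For nonconvex programs even the optimal value can fail to be directionally differentiable. Gauvin and Dubeau (1982) give bounds on its Dini derivatives, and finer results usually need second-order or stability assumptions at the solutions, see Bonnans and Shapiro (2000).

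This paper shows that both purposes can still be met, for almost every linear term in the objective. Let $\Omega\subset\mathbb R^k$ be open, and define

$$G(x)=\{z\in\mathbb R^m\mid g(x,z)\le0\},\qquad \varphi(x,u)=\max_{z\in G(x)}\{\langle u,z\rangle-f(x,z)\}.\tag{2}$$

Let $S(x,u)$ be the set of global maximizers. When the parameter is a real number $t$, the following quantity replaces the Lipschitz constant.

**Definition 1.2.** The *length* of the solution path over an open interval $J$ is

$$\ell(u)=\sup\Big\{\sum_{j=1}^r\|z_j-z_{j-1}\|\ \Big|\ t_0<\dots<t_r\text{ in }J,\ z_j\in S(t_j,u)\Big\}.$$

The *mean length* is $\bar\ell=|B|^{-1}\int_B\ell(u)\,du$.

Suppose that $f$ and $g$ are locally d.c., and that the sets $G(x)$ are nonempty, locally bounded and satisfy an error bound. The main result, Theorem 2.4, states that $\nabla\varphi$ has locally bounded variation. Along a given segment of parameters, it follows for almost every $u$ that the optimal value is d.c. and that $\ell(u)<\infty$. No convexity, uniqueness or second-order condition is assumed.

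For linear programs normalized as in the abstract, Theorem 3.4 gives $\bar\ell\le6m$, and Theorem 3.7 shows that the order $m$ is attained. For normalized d.c. programs the worst mean length is exponential in $m$ (Theorem 2.7).

If $G$ is constant and $f$ is of class $C^{1,1}$, then $\varphi$ is semiconvex and the bounded variation of $\nabla\varphi$ is classical. Moving constraints and nonsmooth data destroy semiconvexity. The genericity theorems that we know for such problems rest on Sard's theorem or transversality. They require higher smoothness, as in Spingarn and Rockafellar (1979) and Jongen, Jonker and Twilt (1986), or semialgebraic data, as in Bolte, Daniilidis and Lewis (2011) and Drusvyatskiy, Ioffe and Lewis (2016). They do not give estimates uniform in the number of constraints. A geometric relative of $\bar\ell$ is the mean measure of the shadow boundaries of one fixed convex body, studied by Steenaerts (1985).

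Several tools come from earlier work. The integrability of the Hessian minors of d.c. functions is due to Pokorný and Rataj (2013). We also use the fact that all kinks of a maximum have the same sign; compare Savaré (1996) for the maximum of two functions. Section 3 uses the second variation of volume, as in Colesanti (2008). The lower bounds superpose oscillations on separated scales, as in the laminate constructions of Conti, Faraco and Maggi (2005).

Section 2 treats the general program (2). Section 3 is devoted to linear programming.

## 2. Directional derivative and variation for a class of d.c. programs

Consider (2) under the following assumptions.

**AM1** The functions $f,g:\Omega\times\mathbb R^m\to\mathbb R$ are locally d.c.

**AM2** Each $G(x)$ is nonempty, and $G$ is locally bounded on $\Omega$.

**AM3** For every $x_0\in\Omega$ and $z_0\in G(x_0)$ there is $\kappa>0$ such that
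$$\operatorname{dist}(z,G(x))\le\kappa\max\{g(x,z),0\}\quad\text{for all }(x,z)\text{ near }(x_0,z_0).$$

By taking maxima and absolute values, AM1 covers finite systems of d.c. inequalities and equations. It also covers arbitrary families of inequalities that are locally uniformly bounded in $C^{1,1}$, because their supremum is locally semiconvex.

Given AM1 and AM2, assumption AM3 holds in each of the following cases:

- the system is $Az\le b(x)$, by Hoffman (1952);
- each $g(x,\cdot)$ is convex and has a Slater point;
- the system is finite and smooth and satisfies the Mangasarian–Fromovitz condition at all feasible points, by Robinson (1976).

We shall use three standard facts.

**(F1)** A locally d.c. function on an open convex set is d.c. there, and sums and finite maxima of d.c. functions are d.c. [12].

**(F2)** The gradient of a semiconvex function is differentiable, relative to its domain, at almost every point [22, Theorem 13.51]. This derivative is the density of the absolutely continuous part of the distributional Hessian [10, Chapter 6]. The singular part is a positive semidefinite matrix measure.

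**(F3)** If a function of $(x,u)$ has locally bounded variation, then so do almost all of its sections in either group of variables [1, Section 3.11].

**Lemma 2.1.** *Let $P,Q$ be positive semidefinite matrices and $M=I+P+Q$. Every minor of $P-Q$ has absolute value at most $\det M$.*

**Proof.** Since $-M\preceq P-Q\preceq M$, we can write $P-Q=M^{1/2}TM^{1/2}$ with $\|T\|\le1$. A minor of order $r$ is an entry of the exterior power $\wedge^r(P-Q)$, so it is bounded by $\|\wedge^rM^{1/2}\|^2$. This is the product of the $r$ largest eigenvalues of $M$. All eigenvalues of $M$ are at least one. □

**Lemma 2.2.** *Let $X\subset\mathbb R^k$ and $Z,U\subset\mathbb R^m$ be open balls, and put $O=X\times U$. Let $F=F_1-F_2$, where $F_1,F_2$ are convex and $L$-Lipschitz on $\mathbb R^{k+m}$. Define*
$$\varphi(x,u)=\max_{z\in\bar Z}\{\langle u,z\rangle-F(x,z)\},$$
*and suppose that all maximizers lie in $Z$ when $(x,u)\in\bar O$. Then each second distributional derivative of $\varphi$ is a measure on $O$, and*

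$$|\partial_a\partial_b\varphi|(O)\le(k+m+1)V+(2L+R)\operatorname{Per}(O).\tag{3}$$

*Here $R=\sup_{z\in Z}\|z\|$, $\operatorname{Per}$ denotes surface area, and $V$ is the volume of the $2L$-neighbourhood of $X\times Z$.*

**Proof.** Mollification keeps $F_1,F_2$ convex and $L$-Lipschitz, and it approximates $F$ and $\varphi$ uniformly. By compactness, the maximizers remain in $Z$ for sufficiently close approximations. Total variation is lower semicontinuous under distributional convergence. We may therefore assume that $F_1,F_2$ are smooth.

Now $\varphi$ is a supremum of functions whose Hessians are uniformly bounded on $O$, so it is semiconvex. By (F2), its distributional Hessian is $\nabla^2\varphi\,dx\,du+\mu$ with $\mu\succeq0$ singular. We estimate both parts without using the semiconvexity constant.

At a point of $O$ where $\varphi$ is differentiable, any maximizer $z$ satisfies
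$$z=\varphi_u,\qquad u=F_z(x,z),\qquad \varphi_x=-F_x(x,z).$$
By (F2), these identities can be differentiated at almost every point. This gives $F_{zz}\varphi_{uu}=I$, so $F_{zz}$ is invertible there, and
$$\varphi_{uu}=F_{zz}^{-1},\qquad \varphi_{ux}=-F_{zz}^{-1}F_{zx},\qquad \varphi_{xx}=-F_{xx}+F_{xz}F_{zz}^{-1}F_{zx}.$$

By Cramer's rule and Schur's determinant formula, each entry of these matrices, multiplied by $\det F_{zz}$, is up to sign a minor of $\nabla^2F$. The orders are $m-1$, $m$ and $m+1$, respectively. With $M=I+\nabla^2(F_1+F_2)$, Lemma 2.1 gives
$$|(\nabla^2\varphi)_{ab}(x,u)|\le\frac{\det M(x,z)}{|\det F_{zz}(x,z)|}.$$

The point $(x,z)$ is a preimage of $(x,u)$ under the map $(x,z)\mapsto(x,F_z(x,z))$, whose Jacobian is $|\det F_{zz}|$. The area formula therefore yields

$$\int_O|(\nabla^2\varphi)_{ab}|\le\int_{X\times Z}\det M\le V.\tag{4}$$

For the last inequality, note that $\det M$ is the Jacobian of $w\mapsto w+\nabla(F_1+F_2)(w)$. This map is injective and moves points by at most $2L$.

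It remains to estimate $\mu$. Let $d$ be the distance to the complement of $O$, and put $\chi=\min\{1,(d/\eta-1)_+\}$. Since $O$ is convex, the coarea formula gives $\int\|\nabla\chi\|\le\operatorname{Per}(O)$. As $\|\nabla\varphi\|\le2L+R$, we obtain from (4)
$$\int\chi\,d(\operatorname{tr}\mu)=-\int\langle\nabla\chi,\nabla\varphi\rangle-\int\chi\operatorname{tr}\nabla^2\varphi\le(2L+R)\operatorname{Per}(O)+(k+m)V.$$
Let $\eta\downarrow0$. Positive semidefiniteness gives $|\mu_{ab}|\le\operatorname{tr}\mu$, and (3) follows. □

The next lemma passes from distributional derivatives to Definition 1.2, which involves every parameter value and every optimal solution. It applies to (2) because each maximizer is a subgradient of $\varphi(x,\cdot)$.

**Lemma 2.3.** *Let $\varphi:J\times\mathbb R^m\to\mathbb R$ be continuous and convex in $u$, and let $\emptyset\ne S(t,u)\subset\partial_u\varphi(t,u)$. Write $z(t,u)=\nabla_u\varphi(t,u)$ where this gradient exists, and let $U$ be an open ball.*

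**(i)** *For almost every $u$, $\ell(u)$ equals the variation of $z(\cdot,u)$ over $J\cap\mathbb Q$. For almost every $u$ with $\ell(u)<\infty$, each $S(t,u)$ lies in a segment, and it is a singleton except for countably many $t$.*

**(ii)** *The curve $t\mapsto z(t,\cdot)\in L^1(U;\mathbb R^m)$ is continuous and has length $\int_U\ell(u)\,du$. If $\partial_t\nabla_u\varphi$ is a measure, this length is at most $|\partial_t\nabla_u\varphi|(J\times U)$.*

**(iii)** *Among such functions $\varphi$, the quantity $\int_U\ell$ is lower semicontinuous under pointwise convergence of sequences.*

**Proof.** (i) For almost every $u$, the gradient $z(t,u)$ exists for all rational $t$. Fix $e\in\mathbb Q^m\setminus\{0\}$ and an open interval $I$ with rational endpoints and $\bar I\subset J$. Put
$$p(u)=\sup\{\langle e,z\rangle\mid z\in\partial_u\varphi(t,u),\ t\in I\},$$
and define $q(u)$ in the same way with $t\in I\cap\mathbb Q$. The function $q$ is finite, Borel, and nondecreasing in the direction $e$.

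For $t\in I$, $z\in\partial_u\varphi(t,u)$ and $\eta>0$ we have
$$\eta\langle e,z\rangle\le\varphi(t,u+\eta e)-\varphi(t,u)\le\eta\,q(u+\eta e).$$
The second inequality holds for rational $t$ by convexity, and then for all $t\in I$ by continuity. Thus $q(u)\le p(u)\le q(u+\eta e)$. A monotone function has only countably many jumps, so Fubini's theorem gives $p=q$ almost everywhere.

There are countably many pairs $(e,I)$. Hence, for almost every $u$, all such $I$ and all $t\in I$,

$$\partial_u\varphi(t,u)\subset\overline{\operatorname{conv}}\{z(s,u)\mid s\in I\cap\mathbb Q\}.\tag{5}$$

Fix such a $u$. The variation over the rationals is at most $\ell(u)$, so we may suppose that it is finite. Then the one-sided limits $z(t\pm)$ along the rationals exist, and they differ for only countably many $t$. At rational $t$ both equal $z(t,u)$, because $\partial_u\varphi$ has closed graph. Shrinking $I$ in (5) gives
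$$S(t,u)\subset[z(t-),z(t+)]\quad\text{for every }t\in J.$$
Replacing each $z_j$ in Definition 1.2 by the two points $z(t_j-),z(t_j+)$ does not decrease the sum. The new sum is at most the variation over the rationals. This proves (i).

(ii) If finite convex functions converge pointwise, their gradients are locally uniformly bounded and converge almost everywhere. This proves continuity of the curve. The formula for its length follows from (i) by monotone convergence along finite sets increasing to $J\cap\mathbb Q$.

For the last assertion, fix a partition and mollify $z$ in $t$. For a sufficiently narrow mollifier, the resulting sum of $L^1$ distances is at most $|\partial_tz|(J\times U)$. By continuity, it converges to the original sum.

(iii) For a fixed partition, the sum of $L^1$ distances is continuous under pointwise convergence of $\varphi$. The length is the supremum of these sums. □

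**Theorem 2.4.** *Suppose that AM1–AM3 hold.*

**(i)** *The function $\varphi$ is locally Lipschitz on $\Omega\times\mathbb R^m$, and its distributional Hessian is a locally finite measure.*

**(ii)** *For almost every $u$, the set $S(x,u)$ is a singleton $\{z(x,u)\}$ for almost every $x$, and both $z(\cdot,u)$ and $\nabla_x\varphi(\cdot,u)$ have locally bounded variation on $\Omega$.*

**(iii)** *Fix $x,v$ and a bounded open interval $J$ with $x+tv\in\Omega$ for all $t\in\bar J$. The length $\ell(u)$ of $t\mapsto S(x+tv,u)$ is locally integrable in $u$. For almost every $u$, the following hold:*

- *The function $t\mapsto\varphi(x+tv,u)$ is d.c., and so has one-sided derivatives at every $t\in J$.*
- *The length $\ell(u)$ is finite.*
- *Every $S(x+tv,u)$ lies in a segment, and it is a singleton except for countably many $t$.*

**Proof.** Take open balls $X$ and $U$ with $\bar X\subset\Omega$. By AM2 there is an open ball $Z$ containing $G(x)$ for all $x\in\bar X$. By AM3 and compactness, one constant $\kappa$ satisfies
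$$\operatorname{dist}(z,G(x))\le\kappa\,g_+(x,z)\quad\text{on }\bar X\times\bar Z.$$
Here we also use that, near an infeasible point, the distance is bounded and $g$ is bounded away from zero.

Let $\lambda$ be a Lipschitz constant of $z\mapsto\langle u,z\rangle-f(x,z)$ on $\bar Z$, valid for all $(x,u)\in\bar X\times\bar U$. Put
$$F=f+(\kappa\lambda+1)g_+.$$
An infeasible $z\in\bar Z$ gives a strictly smaller value of $\langle u,z\rangle-F(x,z)$ than a nearest point of $G(x)$. The maximizers over $\bar Z$ are therefore exactly the points of $S(x,u)\subset Z$.

By (F1), $F$ is a difference of two Lipschitz convex functions on $\bar X\times\bar Z$. These extend to Lipschitz convex functions on the whole space. The penalized formula shows that $\varphi$ is Lipschitz on $X\times U$, and Lemma 2.2 completes the proof of (i).

Wherever $\varphi$ is differentiable, $S(x,u)=\{\nabla_u\varphi(x,u)\}$. So (ii) follows from (i), Rademacher's theorem and (F3).

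For (iii), the data restricted to the line satisfy AM1–AM3 on an open interval containing $\bar J$. Apply (i) and (ii) with $k=1$, and then Lemma 2.3. Finally, a Lipschitz function of one variable whose derivative has bounded variation is d.c. □

**Corollary 2.5.** *Under AM1–AM3, for every $x\in\Omega$ and every $v$, the quotient (1) converges for almost every $u$, and also in $L^p(B)$ for $1\le p<\infty$. For fixed $v$ and almost every $x$, the limit has locally bounded variation in $u$.*

**Proof.** Take $f=0$. The first assertion follows from Theorem 2.4(iii) and bounded convergence. The second follows from Theorem 2.4(i) and (F3). □

**Example 2.6.** The following examples mark the limits of Theorem 2.4.

**(a)** Let $f=0$, and let $G(t)$ be the square $[-\frac12,\frac12]^2$ rotated through an angle $\theta(t)$. If $\theta(t)=t$, the solution jumps for an open set of objectives. So bounded variation cannot be improved to continuity. If $\theta(t)=e^{-1/t^2}\sin(1/t)$ and $u=(1,0)$, there are infinitely many jumps of size one near $t=0$. So exceptional objectives do occur.

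**(b)** Let $G\equiv[-1,1]$, $E=\{0\}\cup\{2^{-j}\mid j\ge1\}$ and
$$f(t,z)=|t-z^4|+\operatorname{dist}(z,E)^2.$$
This function is d.c., and $\varphi(t,0)=0$ at $t=0$ and at $t=16^{-j}$. At $t=2\cdot16^{-j}$, the inequality $|t-z^4|<t/4$ forces $\operatorname{dist}(z,E)\ge2^{-j}/10$. Hence $\varphi(t,0)\le-t/4$ at these points for large $j$, and $\varphi(\cdot,0)$ has no right derivative at zero.

With two parameters and the function $f(x_1,z)+x_2z$, the same failure occurs for every $u$, at $x=(0,u)$. Thus the line in Theorem 2.4(iii) must be chosen before $u$.

**(c)** Put $n_j=j^32^j$ and
$$b(t,\theta)=1+\sum_{j\ge1}\frac{\cos(n_jt+2^j\theta)}{8j^24^j}.$$
The functions $b(\cdot,\theta)$ are uniformly bounded in $C^{1,\alpha}$ for each $\alpha<1$. Since $b>0$ and $b+b_{\theta\theta}>0$, the constraints
$$z_1\cos\theta+z_2\sin\theta\le b(t,\theta),\qquad\theta\in[0,2\pi],$$
have a Slater point and define a convex body with support function $b(t,\cdot)$.

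For the objective $(\cos\theta,\sin\theta)$, the component of the solution orthogonal to the objective is $b_\theta(t,\theta)$. Its Fourier coefficient of order $n_j$ in $t$ has modulus $j/(16n_j)$. A function of bounded variation has coefficients $O(1/n)$, so the length over $(0,2\pi)$ is infinite for every objective. Thus uniformly $C^{1,1}$ families of constraints cannot be replaced by uniformly $C^{1,\alpha}$ families.

The estimate (3) leads to a bound on $\bar\ell$ that is exponential in $m$. This cannot be avoided.

**Theorem 2.7.** *Let $J=(0,1)$ and $G\equiv2B$. Let $\Gamma_m$ be the supremum of $\bar\ell$ over all $f$ that are differences of two convex $10$-Lipschitz functions on $[0,1]\times2B$. There is an absolute constant $C$ such that*
$$\tfrac13(5/4)^{(m-1)/2}\le\Gamma_m\le C^m.$$

**Proof.** For the upper bound, extend the two convex functions with the same Lipschitz constant. Apply Lemma 2.2 to $F=f+22(\|z\|-2)_+$, with $X=(0,1)$, $Z=\operatorname{int}3B$, $U=\operatorname{int}B$ and $L=32$. Then $V\le129\cdot67^m|B|$ and $\operatorname{Per}(O)=(m+2)|B|$. Sum (3) over the $m$ mixed derivatives and use Lemma 2.3(ii).

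For the lower bound, put $\eta=1/(16m^2)$ and $d(s)=\operatorname{dist}(s,\mathbb Z)$. Choose a smooth $1$-periodic function $\psi$ with $\psi''\ge-\frac12$, with equality where $d\le\frac12-\eta$. For $1\le j\le m$, choose a smooth $1$-periodic function $c_j$ with values in $[0,1]$ such that
$$c_j=1\text{ where }d\le\tfrac12-(j+1)\eta,\qquad c_j=0\text{ where }d\ge\tfrac12-j\eta.$$
For small $\theta>0$, set
$$\nu_j=(5/4)^{(j-1)/2},\qquad s_j=\frac{u_j-\nu_jt}{\theta^j},\qquad \chi_j=\prod_{i<j}c_j(s_i),$$
$$h(t,u)=\tfrac12\|u\|^2+\sum_{j=1}^m\theta^{2j}\chi_j\,\psi(s_j).$$

Below, $m$ is fixed and the errors $O(\theta)$ are uniform in $(t,u)$. We have $\nabla h=(0,u)+O(\theta)$. Up to a matrix $O(\theta)$, the Hessian of $h$ is the quadratic form
$$(\tau,w)\mapsto\|w\|^2+\sum_j\xi_j(w_j-\nu_j\tau)^2,\qquad \xi_j=\chi_j\psi''(s_j)\ge-\tfrac12.$$

Thus $h(t,\cdot)$ is strongly convex. Let $f(t,\cdot)$ be its conjugate. Then $f$ is smooth, $\nabla f=(0,z)+O(\theta)$, and the Hessian form of $f$ is
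$$(\tau,\zeta)\mapsto\langle h_{uu}^{-1}(\zeta-\tau h_{ut}),\zeta-\tau h_{ut}\rangle-\tau^2h_{tt}.$$
Up to a matrix $O(\theta)$, this equals

$$\sum_i\Big[\zeta_i^2-\frac{\xi_i}{1+\xi_i}(\zeta_i-\nu_i\tau)^2\Big].\tag{6}$$

At a given point, let $j$ be the last index with $\chi_j>0$. The choice of the cutoffs gives $\xi_i=-\frac12$ for $i<j$ and $\xi_i=0$ for $i>j$. In (6), each term with $i<j$ is at least $\nu_i^2\tau^2/2$, the term $j$ is at least $-\zeta_j^2-2\nu_j^2\tau^2$, and the remaining terms are nonnegative. Since
$$\tfrac12\sum_{i<j}\nu_i^2=2(\nu_j^2-1),$$
the sum (6) is at least $-\|\zeta\|^2-2\tau^2$.

Put $f_2=\frac32(t^2+\|z\|^2)$. For small $\theta$, both $f+f_2$ and $f_2$ are convex and $10$-Lipschitz on $[0,1]\times2B$. For $u\in B$, the optimal solution is $\nabla_uh(t,u)\in2B$.

Its speed is at least $\nu_m/2-O(\theta)$ whenever $d(s_i)\le\frac12-(m+1)\eta$ for all $i$. For each $u$, these times form a subset of $(0,1)$ of measure at least
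$$1-2m(m+1)\eta-O(\theta)\ge\tfrac34-O(\theta).$$
Hence $\ell(u)\ge\nu_m/3$ for all $u\in B$ when $\theta$ is small. □

## 3. Application to linear programming

We now show that linear programs obey a much better estimate. Let $m\ge2$ and $J=(0,1)$, and consider

$$\begin{cases}\max&\langle u,z\rangle\\ \text{s.t.}&\langle a_i(t),z\rangle\le1,\quad i=1,\dots,n,\end{cases}\tag{7}$$

with feasible set $G(t)$. Any system $A(t)z\le b(t)$ for which the origin is a Slater point takes this form after its rows are divided by $b_i(t)$. We make the following assumption.

**AM4** $G(t)\subset B$ for all $t\in[0,1]$. The rows $a_i$ are of class $C^{1,1}$, with $\|\dot a_i\|\le L$ and $\|\ddot a_i\|\le L^2$ almost everywhere, for some $L\ge1$.

Under AM4 we have $G(s)\subset(1+L|t-s|)G(t)$. The support function is therefore jointly continuous, and Lemma 2.3 applies. Since $\ell(u)$ depends only on the direction of $u$,
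$$\bar\ell=\int_{\mathbb S}\ell\,d\omega,$$
where $\omega$ is the uniform probability measure on $\mathbb S$.

**Lemma 3.1.** *Suppose that AM4 holds. For small $\eta>0$ there are convex bodies $K_\eta(t)\subset B$ and numbers $L_\eta\ge L$ with the following properties.*

**(i)** *As $\eta\downarrow0$, $L_\eta\to L$ and $\rho_H(K_\eta(t),G(t))\to0$.*

**(ii)** *The function $h(t,u)=\delta^*(u\mid K_\eta(t))$ is smooth for $u\ne0$.*

**(iii)** *For every $(t_0,u)\in[0,1]\times\mathbb S$ there is a smooth curve $w$ such that*
$$w(t_0)=u,\qquad\|\dot w\|\le L_\eta,\qquad\|\ddot w\|\le L_\eta^2,\qquad h(t,w(t))\le h(t_0,u)\quad(0\le t\le1).$$

**Proof.** Extend the rows linearly beyond $[0,1]$ and mollify them. This gives smooth rows $\tilde a_i$ with the same derivative bounds and $\|\tilde a_i-a_i\|\le\eta$. Define
$$K_\eta(t)=\Big\{z\ \Big|\ \eta\log\sum_i\exp(\langle\tilde a_i(t),z\rangle/\eta)\le1-\eta\Big\},\qquad L_\eta=\frac{L}{1-\eta-\eta\log n}.$$

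The inclusion $G(t)\subset B$ implies $\|z\|\le\max_i\langle a_i(t),z\rangle$ for all $z$. For $z\in K_\eta(t)$ the right side is at most $1-\eta+\eta\|z\|$, so $\|z\|\le1$. It follows that
$$(1-2\eta-\eta\log n)\,G(t)\subset K_\eta(t)\subset G(t),$$
which proves (i).

Since $K_\eta(t)$ is bounded, the vectors $\tilde a_i(t)$ span $\mathbb R^m$. The sum of exponentials therefore has positive definite Hessian in $z$, and the origin satisfies the defining inequality strictly. Thus the boundary is smooth and positively curved, and the implicit function theorem gives (ii).

For a probability vector $\lambda$, let $\mathcal E(\lambda)=-\sum\lambda_i\log\lambda_i\in[0,\log n]$. The identity
$$\eta\log\sum_ie^{y_i/\eta}=\max_\lambda\{\langle\lambda,y\rangle+\eta\mathcal E(\lambda)\}$$
shows that $K_\eta(t)$ is defined by the inequalities $\langle a_\lambda(t),z\rangle\le1$, where
$$a_\lambda=\frac{\sum_i\lambda_i\tilde a_i}{1-\eta-\eta\mathcal E(\lambda)}.$$
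One of them is active at the boundary point of $K_\eta(t_0)$ with normal $u$. For this inequality, $a_\lambda(t_0)=u/h(t_0,u)$. As $0<h(t_0,u)\le1$, the curve $w=h(t_0,u)\,a_\lambda$ satisfies (iii). □

Fix $\eta$ and stretch the time interval to $[0,T]$, where $T=L_\eta\ge1$. The curves in (iii) then satisfy $\|\dot w\|,\|\ddot w\|\le1$.

For $u\in\mathbb S$, the optimal solution over $K_\eta(t)$ is $z=\nabla_uh$. Its velocity is
$$\dot z=p+\dot h\,u,\qquad p=\nabla_{\mathbb S}\dot h.$$
Let $H=\nabla^2_{\mathbb S}h+hI\succeq0$ be the restriction of $\nabla_u^2h$ to $u^\perp$, and define
$$N=I+H/m,\qquad Y=(\|p\|-m-\operatorname{tr}H)_+.$$

The speed itself cannot be bounded in mean square uniformly in $\eta$, because the limiting solution may jump. We shall bound the excess $Y$ instead.

**Lemma 3.2.** *On $[0,T]\times\mathbb S$ we have $|\dot h|\le1$ and*

$$\frac{Y^2}m\le\det N\,\Big(\frac1m\langle N^{-1}p,p\rangle-\ddot h+m+3\Big).\tag{8}$$

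**Proof.** By continuity it is enough to consider an interior time $t_0$. Take the curve of Lemma 3.1(iii). Since $h(t,w(t))$ has a maximum at $t_0$,
$$\dot h+\langle z,\dot w\rangle=0,\qquad \ddot h+2\langle\dot z,\dot w\rangle+\langle\nabla_u^2h\,\dot w,\dot w\rangle+\langle z,\ddot w\rangle\le0.$$
The first relation gives $|\dot h|\le1$. Let $v$ be the projection of $\dot w$ onto $u^\perp$. As $\nabla_u^2h\,u=0$, the second relation gives
$$\ddot h+2\langle p,v\rangle+\langle Hv,v\rangle\le3.$$

Put $y=p/m+Nv$. Then
$$\begin{aligned}m\langle N^{-1}y,y\rangle&=\frac1m\langle N^{-1}p,p\rangle+2\langle p,v\rangle+\langle Hv,v\rangle+m\|v\|^2\\&\le\frac1m\langle N^{-1}p,p\rangle-\ddot h+m+3.\end{aligned}$$
All eigenvalues of $N$ are at least one, so $\|y\|^2\le\det N\,\langle N^{-1}y,y\rangle$. Also $m\|Nv\|\le m+\operatorname{tr}H$, so $Y\le m\|y\|$. These inequalities give (8). □

**Lemma 3.3.** *We have $\int\operatorname{tr}H\,d\omega\le m-1$ and $\int\det N\,d\omega\le e$. Moreover,*

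$$\frac d{dt}\int\dot h\det N\,d\omega=\int\det N\,\Big(\ddot h-\frac1m\langle N^{-1}p,p\rangle+\frac{\dot h^2}m\operatorname{tr}N^{-1}\Big)d\omega.\tag{9}$$

**Proof.** The first inequality follows from $\operatorname{tr}H=\Delta_{\mathbb S}h+(m-1)h$ and $h\le1$.

The eigenvalues of $N$ are the principal radii of curvature of $B+K_\eta(t)/m$. Hence $\int\det N\,d\omega$ is the surface area of this body divided by that of $B$, see [24, Section 2.5]. The body lies in $(1+1/m)B$, so the ratio is at most $(1+1/m)^{m-1}\le e$.

Finally,
$$\partial_t\det N=\frac1m\det N\,\operatorname{tr}\big(N^{-1}(\nabla^2_{\mathbb S}\dot h+\dot hI)\big).$$
For any smooth function $q$ on $\mathbb S$, the cofactor tensor of $\nabla^2_{\mathbb S}q+qI$ is divergence free, see Cheng and Yau (1976). Apply this to $q=1+h/m$ and integrate by parts to obtain (9). □

**Theorem 3.4.** *If the linear program (7) satisfies AM4, then*
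$$\bar\ell\le6mL.$$

**Proof.** Integrate (8) over $[0,T]\times\mathbb S$ and use Lemma 3.3. Since $|\dot h|\le1$ and $\operatorname{tr}N^{-1}\le m$, we get
$$\begin{aligned}\frac1m\int_0^T\!\!\int Y^2\,d\omega\,dt&\le-\Big[\int\dot h\det N\,d\omega\Big]_0^T+(m+4)eT\\&\le2e+(m+4)eT\le4emT.\end{aligned}$$
By the Cauchy–Schwarz inequality, the integral of $Y$ is at most $2\sqrt e\,mT$. Since $\|\dot z\|\le Y+m+\operatorname{tr}H+1$, it follows that
$$\int_0^T\!\!\int\|\dot z\|\,d\omega\,dt\le(2\sqrt e+2)mT\le6mL_\eta.$$
The left side is the mean length for $K_\eta$, which is unchanged by the stretching of time. Let $\eta\downarrow0$ and apply Lemmas 3.1(i) and 2.3(iii). □

The theorem gives a Lipschitz inequality in the mean. It also applies to any fixed objective after a small random perturbation, in the manner of Spielman and Teng (2004).

**Corollary 3.5.** *Suppose that AM4 holds.*

**(i)** *For $0<\alpha<1$,*
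$$\int_0^{1-\alpha}\!\!\int_{\mathbb S}\rho_H(S(t+\alpha,u),S(t,u))\,d\omega\,dt\le6mL\alpha.$$

**(ii)** *If $\|c\|\le1$, $0<\sigma\le1$ and $\xi$ is a standard Gaussian vector in $\mathbb R^m$, then*
$$\mathbb E\,\ell(c+\sigma\xi)\le60\,mL/\sigma^3.$$

**Proof.** (i) For $s\in(0,\alpha)$, consider the points $s,s+\alpha,s+2\alpha,\dots$ in $(0,1)$. For almost every $u$, the solutions at these points are unique, and the sum of their successive distances is at most $\ell(u)$. Integrate in $u$ and $s$.

(ii) Write $c=\|c\|c_0$ with $c_0\in\mathbb S$. Let $D$ be the symmetric matrix with eigenvalue $1$ on $c_0$ and $\sigma/2$ on $c_0^\perp$. The ratio of the density of $c+\sigma\xi$ to that of $2D\xi$ is at most
$$\frac2\sigma\sup_s\exp\Big(\frac{s^2}8-\frac{(s-\|c\|)^2}2\Big)\le\frac{2e^{1/6}}\sigma.$$

Maximizing $\langle2D\xi,z\rangle$ over $G(t)$ is equivalent to maximizing $\langle\xi,y\rangle$ over $DG(t)$, with $y=Dz$. The latter program has rows $D^{-1}a_i$ and satisfies AM4 with constant $2L/\sigma$. Returning from $y$ to $z$ multiplies lengths by at most $2/\sigma$. Theorem 3.4 therefore gives the bound $48e^{1/6}mL/\sigma^3\le60mL/\sigma^3$. □

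**Remark 3.6.** The constants of Li (1994), Xia, Wang and Zhang (2003) and Camacho et al. (2023) give pointwise estimates for a prescribed objective. They require a fixed matrix, and they can be arbitrarily large when a basis is nearly singular. Theorem 3.4 is an estimate in the mean, but it allows the matrix to move and involves neither the bases nor $n$.

The Slater margin enters through the normalization (7). For example, suppose that $A(t)z\le b(t)$ has its feasible sets in $B$, with $\|a_i\|\le1$ and $b_i\ge r$ for some $r\in(0,1]$. Suppose also that the first two derivatives of all $a_i,b_i$ are bounded by one. Then the rows $a_i/b_i$ satisfy AM4 with $L=3/r^2$, so $\bar\ell\le18m/r^2$.

It remains to show that the dependence on $m$ is optimal.

**Theorem 3.7.** *There is an absolute constant $c>0$ such that, for every $m\ge2$, some linear program (7) satisfies AM4 with $L=1$ and has $\bar\ell\ge cm$.*

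**Proof.** We construct moving convex bodies whose optimal points jump often. We then show that many of these jumps can be produced by slowly moving constraints.

*Step 1: the bodies.* Let $d=\lfloor m/2\rfloor$, and write $u=(u',u'')\in\mathbb R^d\times\mathbb R^{m-d}$. Put
$$\psi(s)=-\tfrac14\operatorname{dist}(s,\mathbb Z)^2.$$
Then $|\psi'|\le\frac14$. Away from $\frac12+\mathbb Z$ we have $\psi''=-\frac12$, and at each of these points $\psi'$ jumps upwards by $\frac12$.

Fix a transcendental number $\theta\in(0,1/m)$. For $0<\delta\le\frac1{10}$ and $1\le i\le d$, set
$$\nu_i=\sqrt{i/m},\qquad\delta_i=\delta\theta^i,\qquad s_i=\frac{u_i-\nu_it}{\delta_i},\qquad\Psi(t,u)=\sum_{i=1}^d\delta_i^2\psi(s_i).$$
We have $-\delta\le\Psi\le0$. In the variable $u$, the function $\Psi$ is $\delta$-Lipschitz and $\Psi+\frac14\|u\|^2$ is convex. Define
$$h(t,u)=\|u\|\big(1+\Psi(t,u/\|u\|)\big).$$
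Along every great circle, $h''+h\ge\frac12-2\delta>0$ in the sense of distributions. Hence $h(t,\cdot)$ is the support function of a convex body $K(t)\subset B$.

*Step 2: slowly moving constraints.* Call an index $i\le d$ *critical* at $(t,u)$ if
$$\operatorname{dist}(s_i,\tfrac12+\mathbb Z)\le8/i.$$
Let $W$ be the set of $(t,u)\in(0,1)\times\mathbb S$ such that
$$\|u'\|<\|u''\|,\qquad\sum_{i\text{ critical}}\nu_i^2\le17.$$
A noncritical index stays noncritical nearby, so $W$ is relatively open.

Fix $(t_0,u)\in W$. For $i\le d$, put $v_i=\nu_i$ if $i$ is critical and $v_i=0$ otherwise. Complete this vector by
$$v''=-\langle v',u'\rangle\,u''/\|u''\|^2.$$
Then $v\perp u$ and $\|v\|^2\le34$. Along the line $(t_0+\tau,u+\tau v)$, the critical phases $s_i$ are constant. Thus
$$\Psi(t_0+\tau,u+\tau v)=\Psi(t_0,u)+\gamma\tau+\sum_{i\text{ noncritical}}R_i,$$
where $|\gamma|\le\delta$ and
$$R_i=\delta_i^2\big[\psi(s_i-\nu_i\tau/\delta_i)-\psi(s_i)\big]+\delta_i\nu_i\psi'(s_i)\tau.$$

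We claim that $\sum R_i\le5\tau^2$. We always have $R_i\le\frac12\delta_i\nu_i|\tau|$. If $\nu_i|\tau|\le8\delta_i/i$, then no kink is crossed and $R_i=-\nu_i^2\tau^2/4$. So we may assume that there is a first noncritical index $j$ with $\delta_j<j\nu_j|\tau|/8$. The index $1$ is always critical, so $j\ge2$. Summing over noncritical indices, we obtain
$$\sum_{i<j}R_i\le-\frac{\tau^2}4\Big(\frac{j(j-1)}{2m}-17\Big),\qquad R_j\le\frac{j^2\tau^2}{16m},\qquad\sum_{i>j}R_i\le\theta\delta_j|\tau|\le\frac{\tau^2}8.$$
Since $j^2\le2j(j-1)$, the claim follows.

Write $\tau=t-t_0$ and $w(t)=u+\tau v$. Then $1\le\|w\|\le1+17\tau^2$, and therefore
$$\begin{aligned}h(t,w(t))&\le\|w\|+\Psi(t,w)+\delta(\|w\|-1)\\&\le h(t_0,u)+\gamma\tau+25\tau^2=:\beta(t).\end{aligned}$$
The constraint $\langle w(t)/\beta(t),z\rangle\le1$ is thus valid on $K(t)$ for all $t\in[0,1]$, and it supports $K(t_0)$ in the direction $u$. As $\beta\ge\frac12$, the first two derivatives of $w/\beta$ are bounded by an absolute constant.

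Let $G(t)$ be defined by all these constraints, together with the fixed constraints of a polytope $P$ satisfying $B\subset P\subset2B$. Then $K(t)\subset G(t)\subset2B$. The support function of $G(t)$ is jointly continuous, as under AM4, and it equals $h$ on $W$.

*Step 3: counting jumps.* Fix $u\in\mathbb S$ with $\|u'\|<\|u''\|$, and fix $j\le d$. As $\delta\downarrow0$, there are $(1+o(1))\nu_j/\delta_j$ times in $(0,1)$ at which $s_j\in\frac12+\mathbb Z$. Suppose that at such a time $(t,u)\in W$ and no other phase lies in $\frac12+\mathbb Z$. Then the optimal solution at nearby times is $\nabla_uh$, and it has a jump of norm
$$\tfrac12\delta_j\sqrt{1-u_j^2}\ge\delta_j/3.$$

Between two consecutive times with $s_j\in\frac12+\mathbb Z$, the other phases change by the numbers $-(\nu_i/\nu_j)\theta^{j-i}$. These numbers do not depend on $\delta$. Together with $1$ they are linearly independent over $\mathbb Q$, because $\theta$ is transcendental. By Weyl's theorem, the other phases become equidistributed on the torus, uniformly in their initial values.

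For uniformly distributed phases, the mean of $\sum_{i\ne j,\ i\text{ critical}}\nu_i^2$ is at most
$$\sum_{i\le d}\frac im\cdot\frac{16}i\le8.$$
By Markov's inequality this sum is at most $16$ with probability at least $\frac12$. The event is a finite union of boxes, so equidistribution applies to it. Since $\nu_j^2\le1$, a proportion at least $\frac12-o(1)$ of the times considered gives a jump. For sufficiently small $\delta$,
$$\ell(u)\ge\frac17\sum_{j\le d}\nu_j\ge\frac{2d^{3/2}}{21\sqrt m}.$$
The directions with $\|u'\|<\|u''\|$ have measure at least $\frac12$. Hence $\bar\ell\ge c_1m$ for an absolute constant $c_1>0$.

*Step 4: normalization.* Choose a sequence of constraints that is dense, in the uniform norm on $[0,1]$, in the family of Step 2. Its initial segments, together with $P$, define polytopes decreasing to $G(t)$. By Lemma 2.3(iii), one of these finite systems has mean length at least $c_1m/2$.

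Scale its feasible sets by $\frac12$, so that they lie in $B$. The first two derivatives of the rows are then bounded by an absolute integer $q$. Divide $(0,1)$ into $q$ equal intervals. By Lemma 2.3(ii) the mean length is additive, so one of these intervals carries at least $c_1m/(4q)$. Stretching it to $(0,1)$ gives a program satisfying AM4 with $L=1$. □
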